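\documentclass[preprint]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}

\newcommand{\e}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{remark}[equation]{Remark}
\newtheorem{example}[equation]{Example}

\begin{document}

\begin{frontmatter}
\title{Bridges and connectedness in weighted consensus division of graphical cakes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a weighted consensus division, all agents agree that each of them has received exactly her entitlement. Hanke and Pires showed that two agents can divide a connected graphical cake of radius $r$ in this way with at most $r+2$ connected pieces each. We work in their model, where valuations are non-atomic measures and vertices may be shared.

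We show that the number of pieces is governed by the bridges of the graph. A connected bridgeless cake of any size can be divided so that one agent receives one connected piece and the other at most two, and this is tight. For an arbitrary connected cake, each of the two agents receives at most $\min\{k+2,r+1\}$ connected pieces, where $k$ is a Strahler number of the tree of bridges and is at most logarithmic in the number of bridges. Both terms are tight. Moreover, on every connected graph some valuations and entitlements force an agent to take $\lceil k/2\rceil+1$ pieces, so the bound is within a factor of two of the best guarantee for each individual graph. We also determine, up to an additive constant, the worst-case total number of pieces for two agents in terms of the number of leaves of the tree of bridges, and we give bounds for disconnected cakes and for more than two agents.
\end{abstract}
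\end{frontmatter}

\section{Introduction}\label{sec:intro}

Two people who share a resource, or cake, may disagree about what its parts are worth and still be able to agree about the outcome. If their entitlements are $t$ and $1-t$, a \textbf{weighted consensus division} is one in which both of them value the first share at exactly $t$ and the second at exactly $1-t$. On a circular cake two cuts are always enough. For $t=1/2$ this is Austin's moving knife procedure \cite{Au}, and for general $t$ it is a case of a theorem of Stromquist and Woodall \cite{SW}.

When the cake is a network, such as a system of roads, the shares may have to be disconnected, and one would like them to have few components. Bei, Elkind, Segal-Halevi and Suksompong \cite{BESS} showed that a connected proportional division between two equally entitled agents is guaranteed exactly on the almost bridgeless graphs, those that can be made bridgeless by adding an edge. They also showed that on general connected graphs the best value that can be guaranteed to both agents with $j+1$ pieces in total is $\frac12-\frac1{2\cdot3^j}$. Yuen and Suksompong \cite[Section 5]{YS} laid out a tree of height $h$ along an interval so that each subinterval corresponds to at most $h+1$ connected pieces. The best bounds that we know of for weighted consensus division are due to Hanke and Pires \cite{HP}: each of two agents receives at most $h+1$ connected pieces of a tree of height $h$, and at most $r+2$ connected pieces of a connected graph of radius $r$. They ask whether the first bound is tight for $h>1$, and they leave open the case of three or more agents.

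The radius can greatly overestimate the difficulty of a cake. It grows linearly with the side of a square grid, whereas we will see that three pieces in total suffice for any grid. In this paper we use instead the \textbf{rank} $k$ of a connected graph, which measures how much its tree of bridges branches (Definition \ref{def:rank}). The rank is zero for almost bridgeless graphs and never exceeds the radius. If the tree of bridges has $\ell\geq2$ leaves, then $k\leq\log_2\ell$.

Our upper bounds follow the strategy of \cite{HP,YS}: list the edges in a suitable order, and divide the resulting circle or interval. The main new ingredient is an order on the edges of an almost bridgeless graph in which \emph{every} stretch of consecutive cake has at most two components. Orders in which the initial and final stretches are connected were already known, as contiguous oriented labellings \cite{BESS} and $(1,1)$-edge-orders \cite{SS}. A consensus division needs two cuts, however, and those conditions do not control what lies between the cuts.

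After setting up the model in Section \ref{sec:setup}, we prove the following. Upper bounds hold for arbitrary valuations and, unless stated otherwise, for two agents with arbitrary entitlements.

\begin{itemize}
\item On a connected bridgeless cake, one agent receives at most one connected piece and the other at most two. This is tight (Section \ref{sec:bridgeless}).
\item On a connected cake of rank $k$ and radius $r$, each agent receives at most $\min\{k+2,r+1\}$ connected pieces. If the tree of bridges has $\ell\geq2$ leaves, there is also a division with at most $2\lfloor\log_3(2\ell-3)\rfloor+4$ pieces in total (Section \ref{sec:connected}).
\item The bounds $k+2$ and $r+1$ are attained for every $k\geq0$ and every $r\geq1$, which answers the question of \cite{HP} about trees. The bound in terms of $\ell$ is within $5$ of the best possible. No connected graph of rank $k$ admits a guarantee better than $\lceil k/2\rceil+1$ pieces per agent (Section \ref{sec:lower}).
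\item A cake with $s$ components, of maximum rank $k$ and maximum radius $r$, needs at most $s+\min\{2k+3,2r+2\}$ pieces in total, compared with $s+2r+4$ in \cite{HP} (Section \ref{sec:general}).
\item Among $n\geq2$ agents, a connected cake of rank $k$ needs at most $2(n-1)^2(k+2)$ pieces in total. Some instances need $n(n-1)(k+1)+1$, so the order of growth in $n$ and $k$ is correct (Section \ref{sec:many}).
\end{itemize}

\section{Setup}\label{sec:setup}

We use the model of \cite{BESS,HP}. A \textbf{graphical cake} is a finite graph $G$ without isolated vertices, whose edges are regarded as intervals. Loops and parallel edges are allowed, and subdividing an edge does not change the cake. A \textbf{valuation} is a non-atomic probability measure on $G$. A \textbf{piece} is a finite union of subintervals of edges. We take pieces to be closed, since passing to the closure changes no value and creates no new component. We write $c(X)$ for the number of connected components, or \textbf{connected pieces}, of $X$.

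A \textbf{division} among $n$ agents is a list of pieces $(\alpha_1,\dots,\alpha_n)$, called shares, which cover $G$ and have finite pairwise intersections. In particular, a vertex may belong to several shares. Given valuations $v_1,\dots,v_n$ and entitlements $t_1,\dots,t_n\geq0$ with sum $1$, it is a \textbf{weighted consensus division} if $v_j(\alpha_i)=t_i$ for all $i$ and $j$. For two agents we write $(\alpha,\beta)$, $(v_A,v_B)$ and $(t,1-t)$.

\subsection{Tracings}

\begin{definition}
A \textbf{tracing} of $G$ is an ordering and an orientation of its edges. A knife runs through the edges accordingly during the time interval $[0,1]$. For $x<y$, the \textbf{segment} $G[x,y]$ is the union of the closed subintervals of positive length that the knife covers between times $x$ and $y$. We set $G[x,x]=\emptyset$. Segments $G[0,y]$ are \textbf{initial} and segments $G[x,1]$ are \textbf{final}. For $x\leq y$, we call $G[x,y]$ the \textbf{inner piece} and $G[0,x]\cup G[y,1]$ the \textbf{outer piece}.
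\end{definition}

\begin{theorem}[Stromquist and Woodall {\cite[Theorem 1]{SW}}]\label{thm:SW}
Given $n\geq2$ valuations on a circle and $t\in[0,1]$, there is a union of at most $n-1$ arcs to which all $n$ valuations assign the value $t$.
\end{theorem}

Away from finitely many points, a tracing is a bijection between $G$ and the circle $[0,1]/(0\sim1)$. It therefore carries valuations to the circle, and every arc corresponds to an inner or an outer piece. The case $n=2$ of Theorem \ref{thm:SW} gives the reduction used in \cite{HP}.

\begin{lemma}\label{lem:twocuts}
For any tracing of $G$ and any valuations and entitlements of two agents, there are times $x\leq y$ whose inner and outer pieces, in some order, form a weighted consensus division.
\end{lemma}

\subsection{Bridges and rank}

Let $G$ be connected. A \textbf{bridge} is an edge that lies on no cycle. We call the components that remain after deleting all bridges \textbf{islands}. Contracting each island to a node gives the \textbf{bridge tree} $T(G)$, whose edges are the bridges of $G$.

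For vertices $a$ and $b$, possibly equal, the \textbf{spine} from $a$ to $b$ is the union of the islands and bridges along the path in $T(G)$ from the island of $a$ to the island of $b$. A bridge that leaves the spine at a vertex $w$, together with everything beyond it, is a \textbf{branch} with \textbf{root} $w$. The spine and its branches partition the edges of $G$, and a branch meets the spine and the other branches only at its root.

A \textbf{chain from $a$ to $b$} is a connected graph in which every bridge separates $a$ from $b$. We allow a chain to be a single vertex. Every spine is a chain, and adding loops to a chain gives a chain. The chains from $a$ to $a$ are the connected bridgeless graphs, and chains in general are the almost bridgeless graphs of \cite{BESS}.

\begin{definition}\label{def:rank}
Root $T(G)$ at the island of a vertex $a$, and label its nodes from the bottom up. A node without children has label $0$. If the largest label among the children of a node is $j$, then the node has label $j+1$ when at least two children have label $j$, and label $j$ otherwise. Let $\sigma(G,a)$ be the label of the root. The \textbf{rank} of $G$ is $\min_a\sigma(G,a)$.
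\end{definition}

These labels are the Horton--Strahler numbers \cite{Sa}, counted from zero. We need two of their standard properties.

\begin{lemma}\label{lem:rank}
Let $\sigma(G,a)=k$.
\begin{enumerate}[(i)]
\item There is a spine starting at $a$ such that every branch $B$, with root $w$, has $\sigma(B,w)\leq k-1$. In particular, there are no branches if $k=0$.
\item $T(G)$ contains a subdivision of the complete binary tree of height $k$, directed away from the island of $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), descend from the root to a childless node, always moving to a child of largest label. Labels do not increase along the way, and every child that is passed over has a smaller label than its parent. The label of that child is $\sigma(B,w)$ for the corresponding branch.

For (ii), we show from the bottom up that a node of label $j$ has such a tree of height $j$ at or below it. This is trivial for a childless node. Any other node either inherits its label and its tree from a child, or joins the trees of two children of label $j-1$.
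\end{proof}

By (ii), the rank is at most the radius, and it is at most $\log_2\ell$ if $T(G)$ has $\ell\geq2$ leaves. The graphs of rank $0$ are exactly the chains.

\section{Bridgeless cakes}\label{sec:bridgeless}

To make an induction possible, we work with all chains. The first step is to split a chain into a path, or a cycle, and smaller chains, each of which starts on the path and ends either where it started or on a chain that starts later.

\begin{lemma}\label{lem:decomp}
Let $G$ be a chain from $a$ to $b$ with at least one edge. Let $P=u_0e_1u_1\cdots e_qu_q$, where $u_0=a$, $u_q=b$ and $q\geq1$, be a path if $a\neq b$ and a cycle if $a=b$. The edges outside $P$ can be partitioned into subgraphs $H_0,\dots,H_q$ such that each $H_i$ is a chain from $u_i$ to a vertex $w_i$, where either $w_i=u_i$ or $w_i$ is a vertex of some $H_j$ with $j>i$.
\end{lemma}

\begin{proof}
We construct $H_q,H_{q-1},\dots,H_0$ in this order. Let $U_i$ be the set of vertices of $H_i\cup\dots\cup H_q$, and let $F_i$ be obtained from $G$ by deleting the edges of $P,H_i,\dots,H_q$. Thus $U_{q+1}=\emptyset$. We maintain the following property, which is trivial for $i=q+1$:
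\begin{equation}\label{eq:invariant}
\text{each component of $F_i$ has at most one vertex in $U_i$, and no cycle of $F_i$ meets $U_i$.}
\end{equation}

Suppose that it holds for $i+1$, and let $C$ be the component of $F_{i+1}$ containing $u_i$. If $C$ has a vertex in $U_{i+1}$, let $w_i$ be that vertex. Otherwise let $w_i=u_i$. Define $H_i$ to be the spine of the graph $C$ from $u_i$ to $w_i$.

The vertices of $C$ that lie in $U_i$ are then exactly those of $H_i$. Deleting the edges of $H_i$ splits $C$ into one component for each vertex $w$ of $H_i$, consisting of $w$ and the branches rooted at $w$. All remaining edges at $w$ are bridges of $C$, so no remaining cycle passes through $w$. The other components of $F_{i+1}$ are unchanged and contain no vertex of $H_i$. Hence \eqref{eq:invariant} holds for $i$.

We still have to show that $F_0$ has no edges. Suppose that it has one. Every edge outside $F_0$ has both ends in $U_0$, and $G$ is connected, so some edge $f$ of $F_0$ has an end $u\in U_0$. All bridges of $G$ lie on $P$, so $f$ lies on a cycle of $G$. Follow that cycle from $u$ along $f$ until it first reaches $U_0$ again. Each edge after $f$ starts outside $U_0$, and so belongs to $F_0$. We obtain in $F_0$ either a cycle through $u$ or a path between two distinct vertices of $U_0$. Both contradict \eqref{eq:invariant}.
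\end{proof}

\begin{theorem}\label{thm:chain}
Every chain from $a$ to $b$ with at least one edge has a tracing in which
\begin{enumerate}[(i)]
\item every non-empty initial segment is connected and contains $a$;
\item every non-empty final segment is connected and contains $b$;
\item every segment has at most two connected pieces.
\end{enumerate}
\end{theorem}

\begin{proof}
We use induction on the number of edges.

\textbf{Base case:} A single edge or loop is traced from $a$ to $b$.

\textbf{Inductive step:} Choose $P$ as in Lemma \ref{lem:decomp}. When $a=b$ this is possible because no edge at $a$ is a bridge. Trace the graph in the blocks
$$H_0,\ e_1,\ H_1,\ e_2,\ \dots,\ e_q,\ H_q,$$
omitting those without edges. The edge $e_i$ is traced from $u_{i-1}$ to $u_i$. The chain $H_i$ has fewer edges than the whole graph, and is traced from $u_i$ to $w_i$ using the induction hypothesis.

Call a \emph{run} any union of consecutive blocks in which the last block may be replaced by one of its initial segments. Every non-empty run is connected. Indeed, its edges on $P$ form a connected stretch of $P$, and any whole or partial $H_i$ in it is connected and contains $u_i$. Initial segments are runs, and the first block starts at $a$, so (i) follows.

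For (iii), a segment contained in one block has at most two connected pieces by induction. Any other segment is the union of a final segment of one block and a run, and both of these are connected.

For (ii), a non-empty final segment consists of a non-empty final segment $Z$ of one block and the union $L$ of all later blocks. The piece $Z$ is connected. It contains $u_i$ if the block is $e_i$, and $w_i$ if the block is $H_i$. If $L$ is empty, this vertex is $b$, since $w_q=u_q=b$. Otherwise $L$ is a run containing $u_i,\dots,u_q$ and all vertices of $H_{i+1},\dots,H_q$. It then meets $Z$ by Lemma \ref{lem:decomp}, so $Z\cup L$ is connected and contains $b$.
\end{proof}

\begin{theorem}\label{thm:bridgeless}
For any valuations and entitlements of two agents, a connected bridgeless cake has a weighted consensus division in which one agent receives at most one connected piece and the other at most two.
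\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:twocuts} to the tracing of Theorem \ref{thm:chain} with $a=b$. The inner piece has at most two components. Each of the two segments that form the outer piece is either empty, or connected and contains $a$.
\end{proof}

We cannot always make both shares connected. The next example is a bridgeless counterpart of the star example in \cite[Example 4.2]{HP}.

\begin{example}\label{ex:theta}
Join two vertices $a$ and $b$ by three edges, each worth $1/3$ to both agents. Let $v_A$ be uniform on the halves of the edges next to $a$, let $v_B$ be uniform on the halves next to $b$, and let $t=1/2$. Suppose that $(\alpha,\beta)$ is a consensus division with both shares connected.

Neither share fits inside one edge, so ownership changes at most once along each edge. It changes along at least one edge, because $1/2$ is not a multiple of $1/3$. An uncut edge contributes zero to $v_A(\alpha)-v_B(\alpha)$. A cut edge contributes a positive amount if $\alpha$ owns its end at $a$, and a negative amount otherwise. So there is a cut edge of each kind, and both shares contain both $a$ and $b$. To be connected, each share must then contain a whole edge, but only one edge is left.
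\end{example}

\section{Connected graphical cakes}\label{sec:connected}

We now add bridges. Let $S$ be a spine of a connected cake $G$, from $a$ to $b$, and suppose that each of its branches has been given a tracing. Replace each branch by a loop at its root. The result is a chain $S^\circ$ from $a$ to $b$, which we trace by Theorem \ref{thm:chain}. During the time interval of each new loop, run instead the tracing of the corresponding branch. We call this the \textbf{grafted tracing} of $G$.

A time $x$ is \textbf{inside} a branch $B$ if it lies in the interior of the time interval of $B$. In that case, consider the parts of $B$ traced before and after $x$, and let $\e^-(x)$ and $\e^+(x)$ be their respective numbers of components that do not contain the root of $B$. At all other times let $\e^-(x)=\e^+(x)=0$.

\begin{lemma}\label{lem:graft}
If $x<y$ are not inside the same branch, then
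$$c(G[x,y])\leq c(S^\circ[x,y])+\e^+(x)+\e^-(y).$$
\end{lemma}

\begin{proof}
Among the new loops, the segment $S^\circ[x,y]$ uses some whole ones and at most two partial ones. Each partial loop is an interval with one end at its root. So $Y=S^\circ[x,y]\cap S$ contains the roots of all these loops, and $c(Y)=c(S^\circ[x,y])$. Attaching the whole branches to $Y$ creates no new component, and attaching the partial branches creates at most $\e^+(x)+\e^-(y)$. The result is $G[x,y]$, possibly together with some roots as isolated points. Discarding these points does not increase the count.
\end{proof}

\subsection{The number of pieces per agent}

\begin{lemma}\label{lem:ranktrace}
If $\sigma(G,a)\leq k$, then $G$ has a tracing in which every non-empty initial segment is connected and contains $a$, every final segment has at most $k+1$ connected pieces, and every inner or outer piece has at most $k+2$.
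\end{lemma}

\begin{proof}
The bound for outer pieces follows from those for initial and final segments. We prove the rest by induction on $k$.

\textbf{Base case:} If $k=0$, then $G$ is a chain starting at $a$, and Theorem \ref{thm:chain} applies.

\textbf{Inductive step:} Take the spine of Lemma \ref{lem:rank}(i), trace each branch from its root using the induction hypothesis for $k-1$, and graft. Then $\e^-=0$ and $\e^+\leq k$ at all times. By Lemma \ref{lem:graft} and Theorem \ref{thm:chain}, initial segments have at most one component and final segments at most $k+1$. For the same reason, a segment whose ends are not inside the same branch has at most $k+2$. A segment within one branch has at most $k+1$ by induction. Finally, the tracing begins either with an edge of the spine leaving $a$ or with a branch rooted at $a$, so every non-empty initial segment contains $a$.
\end{proof}

For the radius, we refine the edge-spanning trees of \cite[Section 6]{HP}. Their height can be $r+1$ because of edges between two vertices of depth $r$. Arranging these edges into trails saves one piece.

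\begin{lemma}\label{lem:radiustrace}
A connected cake of radius $r$ has a tracing in which every non-empty initial segment is connected, and every final segment, inner piece and outer piece has at most $r+1$ connected pieces.
\end{lemma}

\begin{proof}
If $r=0$, all edges are loops at one vertex and any tracing works. Let $r\geq1$, and take a breadth-first spanning tree of height $r$, with root $R$. Attach each non-tree edge that has an end of depth less than $r$ to such an end, as a new leaf edge.

The remaining edges have both ends at depth $r$. They can be partitioned into trails with distinct starting vertices. Indeed, by Euler's theorem, a component formed by these edges is a single closed trail if it has no vertex of odd degree, and otherwise splits into trails that pair up its vertices of odd degree. Unfold each trail into a path and attach it at its starting vertex.

We obtain a tree $\Gamma$ from which $G$ is recovered by identifying vertices. Identifications do not increase the number of components of a piece, so it suffices to trace $\Gamma$. Every vertex of $\Gamma$ with two or more children has depth at most $r-1$. By Lemma \ref{lem:rank}(ii), each branch $B$ of the one-vertex spine $\{R\}$ therefore has $\sigma(B,R)\leq r-1$. Trace these branches one after another, each by Lemma \ref{lem:ranktrace}.

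Whole branches and their non-empty initial segments are connected and contain $R$, so any union of them is connected. This covers the initial segments of $\Gamma$. An inner piece within one branch has at most $r+1$ components. Every other piece in the statement consists of such a union and at most one final segment of a branch, which has at most $r$ components.
\end{proof}

\begin{theorem}\label{thm:main}
For any valuations and entitlements of two agents, a connected graphical cake of rank $k$ and radius $r$ has a weighted consensus division in which each agent receives at most $\min\{k+2,\,r+1\}$ connected pieces.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:twocuts} to the tracing of Lemma \ref{lem:ranktrace} or of Lemma \ref{lem:radiustrace}, whichever gives the smaller bound.
\end{proof}

\subsection{The total number of pieces}

If the bridge tree has $\ell\geq2$ leaves, Theorem \ref{thm:main} gives at most $2\log_2\ell+4$ pieces in total. We can improve the base of the logarithm by no longer insisting that a branch be traced from its root. The recursion is the one familiar from the pathwidth of trees \cite{EST}.

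\begin{theorem}\label{thm:total}
Let $G$ be a connected graphical cake whose bridge tree has $\ell\geq2$ leaves. For any valuations and entitlements of two agents, $G$ has a weighted consensus division with at most $2\lfloor\log_3(2\ell-3)\rfloor+4$ connected pieces in total.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:twocuts}, it suffices to prove the following for every integer $p\geq0$. If $2\ell-3<3^{p+1}$, then $G$ has a tracing such that, for all $x\leq y$,
\begin{enumerate}[(a)]
\item $c(G[0,x])+c(G[x,1])\leq p+2$;
\item $c(G[x,y])+c(G[0,x]\cup G[y,1])\leq2p+4$.
\end{enumerate}

\textbf{Base case:} If $\ell=2$, then $G$ is a chain and Theorem \ref{thm:chain} gives both bounds. This covers $p=0$.

\textbf{Inductive step:} Let $\ell\geq3$, so that $p\geq1$. Choose a centroid of $T(G)$ for the count of leaves, that is, a node $z$ such that each component of $T(G)-z$ contains at most $\ell/2$ leaves of $T(G)$. It is not a leaf. Root the tree at $z$ and call the number of leaves at or below a node its weight. Descend from $z$ through each of its two heaviest children, always continuing to a heaviest child. The two descents together define a spine.

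A branch at $z$ contains at most $\ell/3$ leaves of $T(G)$, and any other branch contains at most $\ell/4$. Counting its root as well, the bridge tree of a branch has $\ell'$ leaves with $2\leq\ell'\leq\ell/3+1$. Hence $2\ell'-3\leq(2\ell-3)/3<3^p$. Trace the branches using the induction hypothesis for $p-1$, and graft.

The root of a branch belongs to the part traced before a given time or to the part traced after it. So (a) for the branches gives $\e^-(x)+\e^+(x)\leq p$ at all times, and (a) for $G$ follows from Lemma \ref{lem:graft}. Statement (b) is trivial if $x=y$, so let $x<y$.

\noindent\underline{Case (i):} The times $x$ and $y$ are not inside the same branch. By Lemma \ref{lem:graft}, the three segments $G[0,x]$, $G[x,y]$ and $G[y,1]$ have altogether at most
$$\bigl(1+\e^-(x)\bigr)+\bigl(2+\e^+(x)+\e^-(y)\bigr)+\bigl(1+\e^+(y)\bigr)\leq2p+4$$
components.

\noindent\underline{Case (ii):} Both times are inside a branch $B$. The inner and outer pieces of $B$ have at most $2p+2$ components altogether. The rest of $G$ is connected and belongs to the outer piece, so it adds at most one.
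\end{proof}

\section{Cakes that require many pieces}\label{sec:lower}

On a tree, counting pieces amounts to counting shared points. Let $(\alpha_1,\dots,\alpha_n)$ be a division of a tree, and let $m(x)$ be the number of shares containing the point $x$. Then
\begin{equation}\label{eq:euler}
\sum_{i=1}^n c(\alpha_i)=1+\sum_x\bigl(m(x)-1\bigr).
\end{equation}
To see this, subdivide the tree so that each share is a subforest. Each edge then belongs to exactly one share, and the number of components of a forest is its number of vertices minus its number of edges.

For $Q\geq3$ and $h\geq0$, let $\Gamma(Q,h)$ be the complete $Q$-ary tree of height $h$ with one further edge, a \textbf{twig}, hanging from each of its $Q^h$ vertices of depth $h$. Its \textbf{standard valuation} spreads the value $Q^{-h}$ uniformly over each twig. For $0\leq j\leq h$, the points of \textbf{level} $j$ are the vertices of depth $j$ and the interior points of the edges descending from them. We write $\|z\|$ for the distance from a real number $z$ to the nearest integer.

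The next lemma says, roughly, that each base-$Q$ digit of the value of a share costs a shared point. For $Q=3$, this is the obstruction behind the tight bound $\frac12-\frac1{2\cdot3^j}$ of \cite{BESS}.

\begin{lemma}\label{lem:digits}
Let $(\alpha,\beta)$ be a division of $\Gamma(Q,h)$, let $v$ be the standard valuation, and let $N_j$ be the number of points of $\alpha\cap\beta$ of level $j$.
\begin{enumerate}[(i)]
\item For $0\leq d\leq h$, we have $\|Q^dv(\alpha)\|\leq\sum_{j=d}^hN_jQ^{d-j}$.
\item If $v(\alpha)=1/(Q-1)$, then $\alpha\cap\beta$ has at least $h+1$ points.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Subdivide at the points of $\alpha\cap\beta$, keeping the original levels. For an edge $e$, let $\chi(e)=1$ if $e\subset\alpha$ and $\chi(e)=0$ otherwise, and let $\Gamma_e$ consist of $e$ and everything below it. For a vertex $x$ other than the root $R$, let $e_x$ be the edge entering $x$ from above. Let $e_R$ be any edge at $R$. Define
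$$\delta(x)=\sum_{e\text{ descending from }x}\bigl(\chi(e)-\chi(e_x)\bigr)\,v(\Gamma_e).$$
The value of $\chi$ on an edge is $\chi(e_R)$ plus the changes in $\chi$ on the way down to that edge. Integrating against $v$ gives
$$v(\alpha)=\chi(e_R)+\sum_x\delta(x).$$
Here $\delta(x)=0$ at the tips of the twigs and at all $x\notin\alpha\cap\beta$. If $x$ has level $j$, then $|\delta(x)|\leq Q^{-j}$, and if also $j<h$, then $\delta(x)$ is an integer multiple of $Q^{-j-1}$. After multiplication by $Q^d$, the points of level less than $d$ contribute an integer, and (i) follows.

(ii) Suppose that $\sum_jN_j\leq h$. Put $f(i)=\sum_{j=0}^i(N_j-1)$ for $-1\leq i\leq h$, so that $f(h)<0=f(-1)$. Let $d-1$ be the last index at which $f$ attains its maximum. Then $0\leq d\leq h$, and $N_d+\dots+N_i\leq i-d$ for $d\leq i\leq h$. Thus, if the shared points of level at least $d$ are listed in order of level, the $p$-th has level at least $d+p$. There are finitely many of them, so
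$$\sum_{j=d}^hN_jQ^{d-j}<\sum_{p\geq1}Q^{-p}=\frac1{Q-1}.$$
But $Q^d\equiv1\pmod{Q-1}$ and $Q-1\geq2$, so $\|Q^dv(\alpha)\|=1/(Q-1)$. This contradicts (i).
\end{proof}

Our first lower bound applies to every graph. Since $k+2\leq2(\lceil k/2\rceil+1)$, it shows that Theorem \ref{thm:main} is always within a factor of two of the best guarantee for the given cake.

\begin{theorem}\label{thm:every}
On every connected graphical cake of rank $k$ there are two valuations such that, for the entitlements $(1/3,2/3)$, every weighted consensus division gives some agent at least $\lceil k/2\rceil+1$ connected pieces.
\end{theorem}

\begin{proof}
This is trivial for $k=0$. Let $G$ have rank $k\geq1$, and put $h=\lfloor(k-1)/2\rfloor$. By Lemma \ref{lem:rank}(ii), $T(G)$ contains a subdivision of the complete binary tree of height $2h+1$. Number the generations of edges of that binary tree $1,\dots,2h+1$ from the top. Keep one bridge from each subdivided edge of odd generation, and contract all other edges of $G$.

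The result is a tree $G'$ whose root has two children, each of which is the root of a complete $4$-ary tree of height $h$. After its leaf edges are bisected, $G'$ contains two disjoint copies of $\Gamma(4,h)$. Let $v_A$ and $v_B$ be their standard valuations. These are supported on the kept bridges, so they are also valuations on $G$.

The image of a weighted consensus division of $G$ is a weighted consensus division of $G'$, and neither share gains components. By Lemma \ref{lem:digits}(ii), each copy of $\Gamma(4,h)$ contains at least $h+1$ shared points. By \eqref{eq:euler}, there are at least $2h+3$ connected pieces, so one agent has at least $h+2=\lceil k/2\rceil+1$.
\end{proof}

For exact bounds we use particular trees. For $n\geq2$ and $k\geq1$, let $\Lambda(Q,k,n)$ consist of $n$ disjoint copies of $\Gamma(Q,k)$ whose roots are joined in a path. This tree has rank $k$. Indeed, if we root it at the first vertex of the path, then all vertices of the path have label $k$. For any choice of root, one of the copies hangs down from its own root, so the top label is at least $k$. For $k=0$, let $\Lambda(Q,0,n)$ be a path with $2n-1$ edges, which has rank $0$ and contains $n$ disjoint copies of $\Gamma(Q,0)$.

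\begin{theorem}\label{thm:sharp}
Consider two agents with equal entitlements.
\begin{enumerate}[(i)]
\item For every $k\geq0$, there are valuations on a tree of rank $k$ with $2\cdot3^k$ leaves for which every consensus division has at least $2k+3$ connected pieces. One agent then receives at least $k+2$.
\item For every $r\geq1$, there are valuations on a tree of radius $r$ for which every consensus division has at least $2r+2$ connected pieces. One agent then receives at least $r+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), take $\Lambda(3,k,2)$ and give each agent the standard valuation of one copy of $\Gamma(3,k)$. Lemma \ref{lem:digits}(ii) gives at least $2k+2$ shared points, and \eqref{eq:euler} applies.

For (ii), identify the roots of two copies of $\Gamma(3,r)$, again with their standard valuations. Merging each twig with the edge above it presents this cake as a tree of radius $r$. Each copy contains at least $r+1$ shared points, and only the root can be counted twice. So there are at least $2r+1$ shared points, and \eqref{eq:euler} applies again.
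\end{proof}

\begin{remark}
The radius of a tree is its minimal height, so (ii) answers the question in \cite[Remark 5.4]{HP} affirmatively for every height. By adding worthless leaves in (i), we obtain for every $\ell\geq2$ a tree with $\ell$ leaves that requires $2\lfloor\log_3(\ell/2)\rfloor+3$ pieces. This differs from the bound of Theorem \ref{thm:total} by at most $5$. For the number of pieces \emph{per agent} in terms of $\ell$, our results leave a gap between $\log_3\ell-O(1)$ and $\log_2\ell+2$.
\end{remark}

\section{General graphical cakes}\label{sec:general}

A disconnected cake can be traced one component at a time, as in \cite[Section 7]{HP}.

\begin{theorem}\label{thm:general}
Let a graphical cake have $s$ connected components, of maximum rank $k$ and maximum radius $r$. For any valuations and entitlements of two agents, it has a weighted consensus division with at most $s+\min\{2k+3,\,2r+2\}$ connected pieces in total. For all $s\geq2$ and $r\geq1$, some instance requires $s+2r+2$.
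\end{theorem}

\begin{proof}
Trace the components one after another, either all by Lemma \ref{lem:ranktrace} or all by Lemma \ref{lem:radiustrace}, and apply Lemma \ref{lem:twocuts}.

\noindent\underline{Case (i):} Both cuts fall in the interior of the time interval of one component. The other $s-1$ components stay whole. The total is at most $s-1+2(k+2)$ for the first tracing and $s-1+2(r+1)$ for the second.

\noindent\underline{Case (ii):} Otherwise at most two components are cut, each into an initial and a final segment. The total is at most $s+2(k+1)$ for the first tracing and $s+2(r+1)$ for the second.

For the last claim, take two disjoint copies of $\Gamma(3,r)$ with their standard valuations, merge each twig with the edge above it, and add $s-2$ worthless isolated edges. For $t=1/2$, Lemma \ref{lem:digits}(ii) and \eqref{eq:euler} give at least $r+2$ pieces in each of the two trees.
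\end{proof}

\section{More than two agents}\label{sec:many}

Our tracings do not depend on the valuations, so they serve any number of agents. Besides Theorem \ref{thm:SW}, we use Alon's theorem \cite{A}: given $n$ valuations on an interval and an integer $q\geq2$, one can make at most $n(q-1)$ cuts and group the resulting intervals into $q$ shares, each worth $1/q$ under every valuation.

\begin{theorem}\label{thm:many}
Let $n\geq2$ and $k\geq0$.
\begin{enumerate}[(i)]
\item For any valuations and entitlements of $n$ agents, a connected graphical cake of rank $k$ has a weighted consensus division with at most $2(n-1)^2(k+2)$ connected pieces in total.
\item If the entitlements are equal, then $n(n-1)(k+2)+1$ connected pieces suffice.
\item There are $n$ valuations on a tree of rank $k$ for which every consensus division with equal entitlements has at least $n(n-1)(k+1)+1$ connected pieces.
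\end{enumerate}
\end{theorem}

\begin{proof}
For (i) and (ii), we use the tracing of Lemma \ref{lem:ranktrace}.

(i) We iterate Theorem \ref{thm:SW} on the circle, as noted in \cite[Section 1]{HP}. Order the agents so that $t_n>0$. Cut out the first share, join the remaining arcs end to end into a new circle, and normalise the valuations, all of which give this circle the same positive value. Continue in the same way. Each of the $n-1$ rounds adds at most $2(n-1)$ cuts, so the original circle is split into at most $2(n-1)^2$ arcs. Each arc belongs to one agent and corresponds to at most $k+2$ connected pieces of the cake.

(ii) Alon's theorem with $q=n$ gives an initial segment and at most $n(n-1)$ further segments. The first has at most one component, and each of the others has at most $k+2$.

(iii) Let $M=n(n-1)(k+1)$, and choose $Q>nM$ with $Q\equiv1\pmod n$. On $\Lambda(Q,k,n)$, give each agent the standard valuation of a different copy of $\Gamma(Q,k)$. Suppose that some consensus division has at most $M$ connected pieces. By \eqref{eq:euler}, fewer than $M$ points are shared.

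Fix a copy and a level $d$, and let $J$ be a non-empty proper subset of the agents. Apply Lemma \ref{lem:digits}(i) in this copy, with $\alpha$ the union of the shares of $J$ and $\beta$ the union of the others. The left-hand side is $\bigl\||J|/n\bigr\|\geq1/n$, while the terms with $j>d$ sum to at most $M/Q<1/n$. So some point of level $d$ is shared by an agent in $J$ and an agent outside $J$.

For each point $x$ of level $d$ in this copy, join the $m(x)$ agents who own $x$ by a path with $m(x)-1$ edges. By the previous paragraph, the resulting graph on the $n$ agents is connected. These points therefore contribute at least $n-1$ to the right-hand side of \eqref{eq:euler}. Summing over the $k+1$ levels and the $n$ copies gives at least $M+1$ connected pieces, a contradiction.
\end{proof}

\begin{remark}
The largest number of components of a segment is the quantity behind the path similarity number of \cite{YS}, and their method of transferring divisions of an interval applies to our tracings. For example, an interval has an envy-free division among any number of agents in which each receives one subinterval \cite{So}. Hence a connected cake of rank $k$ and radius $r$ has an exactly envy-free division with at most $\min\{k+2,r+1\}$ connected pieces per agent. On an almost bridgeless cake, two pieces per agent suffice.
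\end{remark}

\end{document}
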